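# Nash Equilibria with Probabilities of Every Degree up to the Derangement Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the algebraic degrees of the equilibrium probabilities of $n$-player 2-action games with integer payoffs and a unique Nash equilibrium. For $n\ge2$ they are exactly $1,2,\ldots,{!n}$, where $!n$ is the derangement number. Each such degree $d$ is attained by a fully mixed equilibrium in which every probability has degree $d$, has Galois group $S_d$, and is a root of no nonzero rational polynomial with fewer than $d+1$ terms. For $n\ge3$ players with $k_i+1\ge2$ actions, where $k_i\le\sum_{j\ne i}k_j$, we find the largest degree of a unique, fully mixed equilibrium and attain it with the same properties.

## 1 Introduction

In [14], Orzech and Rinard constructed 2-action games whose unique Nash equilibrium (NE) cannot be written in radicals. In [15] they showed that for $n\ge4$ players and integer payoffs, all the probabilities of a unique NE can have degree $!n$, Galois group $S_{!n}$, and minimal polynomials with no zero coefficient. Here $!n$ counts the permutations of $[n]$ that fix no point. They left upper bounds open, and in a footnote they raised the question of whether such a minimal polynomial can have a sparse multiple.

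This note finds all the possible degrees, and attains each of them with no sparse multiples.

**Proposition 1.1.** *Let $n\ge2$. For every integer $1\le d\le{!n}$, some $n$-player 2-action game with integer payoffs has a unique NE $y\in(0,1)^n$, and for all $i\in[n]$:*

1. *$[\mathbb Q(y_i):\mathbb Q]=d$,*
2. *the minimal polynomial of $y_i$ has Galois group $S_d$,*
3. *every nonzero polynomial in $\mathbb Q[t]$ that vanishes at $y_i$, whatever its degree, has at least $d+1$ nonzero coefficients.*

*Conversely, every $n$-player 2-action game with rational payoffs has a NE $y$ with $[\mathbb Q(y_1,\ldots,y_n):\mathbb Q]\le{!n}$.*

The theorem of [15] is the case $d={!n}$, with item 3 restricted to the minimal polynomial. In our games, a player who stores a defining polynomial of her probability cannot save terms by passing to a multiple.

We also treat more actions. A game has *format* $k=(k_1,\ldots,k_n)$ if player $i$ has $k_i+1$ actions. Let $D(k)$ be the coefficient of $\prod_jt_j^{k_j}$ in $\prod_i\big(\sum_{j\ne i}t_j\big)^{k_i}$, so $D(1,\ldots,1)={!n}$. McKelvey and McLennan [13] identified $D(k)$ as the maximal number of regular fully mixed NEs; see also [1].

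**Proposition 1.2.** *Let $n\ge3$ and $1\le k_i\le\sum_{j\ne i}k_j$ for all $i$. Some game of format $k$ with integer payoffs has a unique NE, which is fully mixed, and all of whose probabilities satisfy items 1–3 with $d=D(k)$. No game of this format with rational payoffs has a unique, fully mixed NE of larger degree.*

The inequalities on $k$ are Kreps's condition for a unique NE to be fully mixed in some game with real payoffs [11]. The universality results [4, 5, 17] encode given algebraic numbers or sets by adding actions or players, whereas here the format is fixed. We do not bound the payoffs, and for more than two actions we do not determine the intermediate degrees.

The main difficulty in Proposition 1.1 is the range $d<{!n}$. The generic equilibrium equations have $!n$ conjugate roots but only $n2^{n-1}$ coefficients, far too few to prescribe the unwanted roots one at a time. We split them off in batches, adding one variable for each batch. The resulting equations are special, so we cannot choose them near a given anchor game as in [15]. Instead we show that *every* simple real root becomes a unique NE after a change of coordinates and signs.

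## 2 Use of AI

An AI model found the proofs and wrote this note. They have not been checked by a human referee or a proof assistant. No step depends on a computer calculation.

## 3 Definitions

Player $i$ has actions $0,\ldots,k_i$ and plays action $a$ with probability $x_{i,a}$. The variables are the $x_{i,a}$ with $a\ge1$. Let $f_{i,a}(x)$ be her expected payoff from action $a$ minus that from action $0$. With two actions we write $x_i=x_{i,1}$ and $f_i=f_{i,1}$. Then $x\in[0,1]^n$ is a NE exactly when $f_i(x)>0$ implies $x_i=1$ and $f_i(x)<0$ implies $x_i=0$, for all $i$.

**Games as equation systems:** A *system* is a family $(f_{i,a})_{a\ge1}$ in which $f_{i,a}$ omits the variables of player $i$ and is affine in those of each other player. Every real system comes from a game, and a rational system gives integer payoffs after scaling. The fully mixed NEs are the roots at which all probabilities are positive. A root is *simple* if the Jacobian matrix is invertible there.

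Call a NE *robust* if it is the only NE, is fully mixed, and is a simple root. The argument for the next lemma is from [15].

**Lemma 3.1.** *The games of a given format that have a robust NE form an open set.*

*Proof.* Limits of NEs are NEs. So all NEs of nearby games are close to the robust one, and are therefore fully mixed roots. By the implicit function theorem there is exactly one root nearby, and it is simple. ∎

**Forms:** Let $X_r=(\mathbb P^1)^r$, with homogeneous coordinates $(\bar x_j:x_j)$. The point $0$ is $(1:0)$ and $\infty$ is $(0:1)$. For $A\subseteq[r]$, let $M(A)$ be the space of forms of degree one in each factor $j\in A$ and degree zero in the others. Setting $\bar x_j=1$ identifies it with the multi-affine polynomials in $(x_j)_{j\in A}$.

We write $V(\cdot)$ for a zero scheme. A space of forms $L$ defines a map $\phi_L$ to projective space outside its *base locus* $V(L)$. The forms and spaces we choose are defined over $\mathbb Q$, while points and irreducibility are taken over $\mathbb C$. *General* means outside a proper Zariski-closed set. A set of negative dimension is empty.

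We use four standard results.

- **Bézout** [8]. If a homogenized system of format $k$ has finitely many zeros in $\prod\mathbb P^{k_i}$, it has $D(k)$ of them, counted with multiplicity. For $r$ forms $g_i\in M(A_i)$ on $X_r$, the corresponding count is the number of permutations $\pi$ with $\pi(i)\in A_i$ for all $i$.
- **Bertini** [10, Theorem 6.3]. Let $L$ have no base point on a variety $Z$. A general member of $L$, or of a translate of $L$, cuts $Z$ in dimension at most $\dim Z-1$ and is transversal to its smooth locus. If $Z$ is irreducible and $\dim\phi_L(Z)\ge2$, a general member of $L$ has an irreducible zero set on $Z$.
- **Uniform position** [2, III.1], [9]. The monodromy group of a general hyperplane section of a reduced irreducible complex projective curve of degree $d$ is $S_d$. This is also the Galois group of the generic section.
- **Hilbert irreducibility** [16, §§3.3–3.5]. Suppose a family of $d$ points, defined over $\mathbb Q$ with parameters $c\in\mathbb A^N$, has Galois group $S_d$ over $\mathbb C(c)$, and hence over $\mathbb Q(c)$. Then the rational $c$ at which the group remains $S_d$ are dense in $\mathbb R^N$.

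### 3.1 Proof of Proposition 1.1

There are four steps. The first is the upper bound, which we prove for all formats.

**Proposition 3.2** (Upper bound). *A game $G$ of format $k$ with rational payoffs has a NE $y$ with $[\mathbb Q(y):\mathbb Q]\le D(k')$ for some $0\le k'\le k$. If all NEs of $G$ are fully mixed, one can take $k'=k$.*

*Proof.* For each choice of supports, of sizes $k'_i+1$, the indifference equations form a system of format $k'$. Consider the games for which all these systems have finitely many projective zeros. By Bertini and semicontinuity of fiber dimension, they form a nonempty Zariski-open set. Choose a rational game $G'$ in it. Then $G_t=(1-t)G+tG'$ has the same property over $\mathbb Q(t)$.

By Nash's theorem and Tarski's transfer principle, $G_t$ has a NE $x(t)$ over the real Puiseux series, with $t$ a positive infinitesimal. Let $k'$ describe its supports, and let $E=\mathbb Q(t,x(t))$. Every conjugate of $x(t)$ solves the same support system, so $[E:\mathbb Q(t)]\le D(k')$.

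The coordinates of $x(t)$ lie in $[0,1]$, so $y=x(0)$ exists and is a NE of $G$. Its coordinates lie in the residue field of $E$ at $t=0$, whose degree over $\mathbb Q$ is at most $[E:\mathbb Q(t)]$. If $y$ is fully mixed then so is $x(t)$, and $k'=k$. ∎

With two actions, $D(k')={!m}$ for some $m\le n$, and ${!m}\le{!n}$ when $n\ge2$. This proves the converse in Proposition 1.1.

In the second step we construct a system with a simple real root of any degree $d\le{!n}$.

Call a point of $V(g_1,\ldots,g_s)\subseteq X_r$ *smooth* if $dg_1,\ldots,dg_s$ are independent there. Call the scheme *good* if it is irreducible and has a smooth real point.

**Proposition 3.3** (Cutting a good scheme). *Let $Z$ be good, and let $L\subseteq M(A)$ have finitely many base points on $Z$.*

1. *If $Z$ and $\phi_L(Z)$ have dimension two, then every dense Zariski-open subset of $L$ contains a rational $F$ such that $Z\cap V(F)$ is good.*
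2. *Suppose $Z$ is a curve, $\phi_L$ is generically injective on $Z$, and $Z\cap V(L)$ consists of $\rho$ reduced points, all smooth on $Z$. Let $N$ be the Bézout number of the equations of $Z$ together with a member of $L$, and suppose $d=N-\rho\ge2$. Then for some rational $G\in L$, these equations have a simple real root whose field has degree $d$ and whose Galois closure has group $S_d$.*

*Proof.* Smooth real points are Zariski dense in $Z$. Choose one outside $V(L)$ where $d\phi_L\ne0$. Some real member of $L$ vanishes transversally there. By the implicit function theorem, all members in a nonempty real open set $O$ have a transversal real zero at a smooth point of $Z\setminus V(L)$.

For item 1, take a general rational $F\in O$. Its zero set on $Z\setminus V(L)$ is irreducible by Bertini. The base points add no component, since all components have positive dimension.

For item 2, a general member meets $Z$ transversally in the $\rho$ base points and $d$ further points. These $d$ points correspond to a general hyperplane section of the image curve, so their Galois group is $S_d$. Apply Hilbert irreducibility inside $O$. ∎

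We therefore need curves with a prescribed number of base points. The following data carry the induction.

**Frames:** For $r\ge2$, an *$(r,\rho)$-frame* consists of forms $g_i\in M([r]\setminus\{i\})$ for $2\le i\le r$ and a space $\Lambda\subseteq M([r]\setminus\{1\})$ such that:

- **(F1)** $Y=V(g_3,\ldots,g_r)\subseteq X_r$ is a good surface.
- **(F2)** $R=Y\cap V(\Lambda)$ consists of $\rho$ reduced points, all smooth on $Y$.
- **(F3)** $g_2$ vanishes on $R$ but not on all of $Y$.
- **(F4)** Some Zariski-open $U\subseteq X_r\setminus V(\Lambda)$ meets $Y$, and on $U$ the value of $\phi_\Lambda$ determines $x_2,\ldots,x_r$.

For example, $g_2=\bar x_1$ and $\Lambda=M(\{2\})$ form a $(2,0)$-frame, with $Y=U=X_2$.

We will use the following observation several times.

> $(*)$ Let $Z\subseteq X_r$ be closed and irreducible, with $\dim Z\ge2$. Every $g\in M([r]\setminus\{i\})$ satisfies $\dim(Z\cap V(g))\ge\dim Z-1$. The $g$ that vanish on all of $Z$ form a subspace of codimension at least two.

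Indeed, forgetting $x_i$ maps $Z$ onto a projective variety of positive dimension. The forms $g$ are the hyperplane sections of its Segre embedding.

**Proposition 3.4** (The curve of a frame). *For every frame there is an $F\in M([r])$ with the following properties, where $C=Y\cap V(F)$.*

1. *$C$ is good, contains $R$, and is smooth at $R$. Also $g_2\not\equiv0$ on $C$.*
2. *After shrinking $U$, it meets $C$ and $\phi_\Lambda$ is injective on $U\cap V(F)$.*
3. *For every partition $\{3,\ldots,r\}=I\sqcup P$, let $W=V(g_P,F)$, where $g_P=(g_i)_{i\in P}$. Then $\dim W=|I|+1$, the nonsmooth locus of $W$ has dimension at most $|I|$, and $(W\cap V(\Lambda))\setminus R$ has dimension at most $|I|-1$.*

*Proof.* The space
$$\Sigma=\Lambda\cdot M(\{1\})+\sum_{i=3}^r g_i\,M(\{i\})\subseteq M([r])$$
has base scheme $R$ in $X_r$. On $U$, the map $\phi_\Sigma$ determines both $\phi_\Lambda$ and $x_1$, so it is injective. By Proposition 3.3 we can take a general $F\in\Sigma$ with $C$ good.

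By (F2), a general $F$ has nonzero differential along $Y$ at each point of $R$. It vanishes on no curve in $Y\cap V(g_2)$ or in $Y\setminus U$. This gives item 1 and shows that $C$ meets $U$.

Write $F=\bar x_1F_0+x_1F_1$. At a point of $Y\setminus R$, the equations $F_0=F_1=0$ are two independent conditions on $F\in\Sigma$. Thus $Y\cap V(F_0,F_1)$ is finite for general $F$. Remove $V(F_0,F_1)$ from $U$. The equation $F=0$ now determines $x_1$ from the other coordinates, which gives item 2.

For item 3, we have $\dim V(g_P)\le|I|+2$ and $\dim V(\Lambda,g_P)\le|I|$. Otherwise, cutting by the $g_i$ with $i\in I$ and using $(*)$ would contradict (F1) or (F2). A general $F$ lowers both bounds by one outside $R$. Every component of $W$ therefore has dimension exactly $|I|+1$. Cutting such a component by the $g_i$ with $i\in I$ leaves a curve, by $(*)$, and this curve must be $C$. So each component contains a smooth point of $C$, which is also a smooth point of $W$. ∎

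**Batch sizes:** Put $a_r={!r}+{!(r-1)}$ and $b_r=a_r+a_{r-1}$ for $r\ge1$, with $a_0=0$. Then $a_r$ counts the permutations of $r$ letters in which only one specified letter is allowed to be fixed. For $r\ge2$, $b_r$ is the same count with two specified letters. The usual recurrence for derangements gives
$$!(r+1)=ra_r,\qquad a_r=a_{r-1}+(r-2)b_{r-1}\le(r-1)b_{r-1}\qquad(r\ge2).\tag{1}$$

Consider a curve cut out by forms of the same types as $g_3,\ldots,g_r,F$. By Bézout, its intersection number with a member of $M(\{j\})$ is
$$w_1=w_2=a_{r-1},\qquad w_j=b_{r-1}\quad(3\le j\le r).$$
In particular $w_2+\cdots+w_r=a_r$.

**Adding a variable:** Fix a frame and $F$ as above. Choose a partition $\{3,\ldots,r\}=I\sqcup P$ and a set $T\subseteq\{2,\ldots,r\}$. Take general forms $h_i\in M([r]\setminus\{i\})$ for $i\in I$ and $\ell_j\in M(\{j\})$ for $j\in T$. Put $m=\prod_{j\in T}\ell_j$. With $(\bar z:z)$ as coordinates on the new factor, define
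$$g'_i=\bar zg_i+zh_i\ \ (i\in I),\qquad g'_i=g_i\ \ (i\in P),\qquad g'_{r+1}=F,$$
$$\Lambda'=\bar z\,\Lambda+z\,m\,M\big([r]\setminus(T\cup\{1\})\big),\qquad Y'=V(g'_3,\ldots,g'_{r+1})\subseteq X_{r+1}.$$
The fiber of $Y'$ over $z=0$ is $C$. Its fiber over $z=\infty$ is $C_\infty=W\cap V(h_I)$. The old base points will lie in the first fiber and the new batch in the second.

**Proposition 3.5** (Adding a batch of base points).

1. *$Y'$ is a good surface.*
2. *The scheme $R'=Y'\cap V(\Lambda')$ is reduced and equals*
$$\big(R\times\{0\}\big)\ \cup\ \big((C_\infty\cap V(m))\times\{\infty\}\big).$$
*It has $\rho+\sum_{j\in T}w_j$ points. They are smooth on their fibers, hence on $Y'$, and $V(m)$ meets $C_\infty$ transversally.*
3. *The set $U'=(U\setminus V(m))\times\mathbb C^*$ satisfies (F4) for $\Lambda'$ and $Y'$, and $\phi_{\Lambda'}$ is injective on $U'\cap Y'$.*

*Proof.* *Item 1.* Call a tuple $q_I\in\prod_{i\in I}M([r]\setminus\{i\})$ *bad* if $\dim(W\cap V(q_I))\ge2$. If we impose the equations of a bad tuple in order, one of them is the first to vanish on a component of the preceding intersection. That component has dimension at least two. By $(*)$, the bad tuples therefore have codimension at least two.

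It follows that the tuples $(q_I-g_I)/c$, with $q_I$ bad and $c\in\mathbb C^*$, have codimension at least one. A general $h_I$ is neither one of these nor bad. So every fiber of $Y'\to\mathbb P^1$ has dimension at most one.

Each component of $Y'$ has dimension at least two. Hence it is a surface that maps onto $\mathbb P^1$, and its fiber over $0$ is $C$. A smooth real point of $C$ is smooth on $Y'$, so only one component passes through it. Thus $Y'$ is good.

*Item 2.* The general form $m$ has no zero on $R$. By Proposition 3.4(3), $\dim(W\cap V(\Lambda,m))\le|I|-2$. The product of this set with $\mathbb P^1\setminus\{0\}$ has dimension at most $|I|-1$, so by Bertini the $|I|$ forms $g'_i$, $i\in I$, have no common zero on it. Thus
$$Y'\cap V(\Lambda,m)\ \text{ has no point with }z\ne0.\tag{2}$$
In particular $R'$ has no point with $z\in\mathbb C^*$.

Over $z=0$ the points of $R'$ are those of $R$. Since $m\ne0$ there, the local ideal of $R'$ contains $z$. So this part of $R'$ is the reduced scheme $R$.

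Over $z=\infty$ the points are those of $C_\infty\cap V(m)$. By (2), the local ideal of $R'$ contains $\bar z$. So this part is the scheme $W\cap V(h_I,m)$. For each $j\in T$, the $|I|+1$ general forms $h_I,\ell_j$ have no common zero on the nonsmooth locus of $W$, and they cut $W$ transversally in $w_j$ points. For different $j$ these sets are disjoint, again by dimension.

*Item 3.* The set $U\setminus V(m)$ meets $C$, and $Y'$ is irreducible and maps onto $\mathbb P^1$. So $U'$ meets $Y'$. On $U'$, the map $\phi_{\Lambda'}$ determines $\phi_\Lambda$, and hence $x_2,\ldots,x_r$. A ratio of nonvanishing members of the two summands of $\Lambda'$ then determines $z$. On $Y'$ we have $F=0$, which determines $x_1$. ∎

**Proposition 3.6** (Existence of frames). *An $(r,\rho)$-frame exists for all $r\ge2$ and $0\le\rho<b_{r-1}$.*

*Proof.* The example above covers $r=2$, since $b_1=1$. Given an $(r,\rho)$-frame, take $I=\{3,\ldots,r\}$ and $g'_2=\bar zg_2$. This form vanishes on $R'$ but not on $C$. By Proposition 3.5 we obtain an $(r+1,\ \rho+\sum_{j\in T}w_j)$-frame.

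Now let $0\le\rho'<b_r$. If $\rho'<a_r$, then by (1) we can write $\rho'=cb_{r-1}+\rho$ with $0\le c\le r-2$ and $0\le\rho<b_{r-1}$. Take $T\subseteq\{3,\ldots,r\}$ of size $c$. Otherwise take $T=\{2,\ldots,r\}$ and $\rho=\rho'-a_r$, which is less than $a_{r-1}\le b_{r-1}$. ∎

**Proposition 3.7** (A root of every degree). *For $n\ge2$ and $1\le d\le{!n}$, some rational $n$-player 2-action system has a simple real root all of whose coordinates have degree $d$ and Galois group $S_d$.*

*Proof.* We can always add a player: give her the old equation $f_1$, and replace $f_1$ by $x_{n+1}-x_2$. So it is enough to use at most $n$ players. For $d=1$ take $f_1=x_2$ and $f_2=x_1$. For $d\ge2$, choose $r\ge2$ with ${!r}<d\le{!(r+1)}=ra_r$. We first find a simple real root, with $r+1$ players, whose field has degree $d$ and group $S_d$.

*Case $d\le a_r$.* Put $\rho=a_r-d$, so $\rho<{!(r-1)}\le b_{r-1}$. Take an $(r,\rho)$-frame. Proposition 3.3(2) applies to $C$ and $\Lambda$ with $N=a_r$, and gives $G\in\Lambda$. Use the system
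$$(f_1,\ldots,f_{r+1})=(G,\ x_{r+1},\ g_3,\ldots,g_r,\ F).$$

*Case $d>a_r$.* Write $d=qa_r-e$ with $2\le q\le r$ and $0\le e<a_r$. Write $e=cb_{r-1}+\rho$ with $0\le c\le r-2$ and $0\le\rho<b_{r-1}$. Apply Proposition 3.5 to an $(r,\rho)$-frame, with $|I|=q-2$ and with $T\subseteq\{3,\ldots,r\}$ of size $c$. Then $|R'|=e$. We cut $Y'$ by a member of
$$L=\langle\bar zg_2\rangle+z\,m\,M\big([r]\setminus(T\cup\{2\})\big).$$
All members of $L$ vanish on $R'$, by (F3).

The base locus of $L$ on $Y'$ is finite. Over $0$ it is $C\cap V(g_2)$, and over $\infty$ it is $C_\infty\cap V(m)$. Elsewhere it lies in $Y'\cap V(g_2,m)$. This set is finite because $Y'\cap V(g_2)$ has dimension at most one and does not depend on the general form $m$.

The image $\phi_L(Y')$ has dimension two. Indeed, the ratios of members of $L$ include $x_1$ and a nonzero function $\psi=zmh/(\bar zg_2)$ that vanishes along $C$. Since $w_1>0$, the function $x_1$ is nonconstant on $C$. A polynomial relation between $x_1$ and $\psi$, divided by the largest possible power of $\psi$ and restricted to $C$, would contradict this.

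Proposition 3.3(1) now gives a general $f_2\in L$ such that $\Gamma=Y'\cap V(f_2)$ is good and meets $U'$. By Proposition 3.5(2), at each point of $R'$ some member $zmh$ has nonzero differential along $Y'$. So $\Gamma$ is smooth at $R'$.

The Bézout number of $\Gamma$ with $\Lambda'$ counts the derangements of $[r+1]$ in which the preimage of $r+1$ lies in $\{1,2\}\cup I$. By symmetry and (1), it is $qa_r$. Proposition 3.3(2) gives $G\in\Lambda'$ and a root of degree $qa_r-e=d$ of the system $(G,f_2,g'_3,\ldots,g'_{r+1})$.

*Giving every coordinate degree $d$.* After a rational change of coordinates in each $\mathbb P^1$, the root $y$ is affine. Since the group is $S_d$, the field $\mathbb Q(y)$ has no intermediate subfield. So each $y_j$ is rational or generates it.

Let $A\ne\emptyset$ index the irrational coordinates, and let $J$ be the Jacobian matrix at $y$. By Laplace expansion there is a set $E$ of $|A|$ rows such that $J_{E,A}$ and $J_{E^c,A^c}$ are both invertible. Substitute the rational coordinates of $y$ into the $f_i$ with $i\in E$. These equations have the simple root $y_A$. One linear equation cannot have a simple irrational root, so $|A|\ge2$.

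Since $J$ has zero diagonal and $J_{E^c,A^c}$ is invertible, there is a bijection $\sigma:E^c\to A^c$ with $\sigma(i)\ne i$. For $i\in E^c$, replace $f_i$ by $x_{\sigma(i)}-x_j$ for some $j\in A\setminus\{i\}$. The new system has a simple real root whose coordinates are all among the $y_j$ with $j\in A$. ∎

In the third step we make this root the unique NE of a game. The use of widely separated scales is in the spirit of Fisher and Fuller's stabilization of matrices [7]. The cycle used below is the anchor game of [15].

**Proposition 3.8** (From a simple root to a unique NE). *Let $y$ be a simple real root of a rational 2-action system $f$. Some 2-action game with rational payoffs and the same number of players has a robust NE $y'$ with $\mathbb Q(y'_i)=\mathbb Q(y_i)$ for all $i$.*

*Proof.* Let $B=\prod[-\beta_i,\beta_i]$ with $\beta_i>0$, and let $g:B\to\mathbb R^n$. Call $x\in B$ an *equilibrium* of $g$ if $g_i(x)>0$ implies $x_i=\beta_i$ and $g_i(x)<0$ implies $x_i=-\beta_i$. We claim that for every invertible real matrix $J$, with arbitrary diagonal, there are a box $B$ and signs $\epsilon_i$ such that $0$ is the only equilibrium of $x\mapsto(\epsilon_i(Jx)_i)_i$.

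We use induction on the size of $J$. Draw an arc $i\to j$ when $J_{ij}\ne0$, allowing loops. Since $\det J\ne0$, there is a directed cycle. Let $S$ be the vertex set of a shortest one, and let $Q$ be its complement. This cycle has no chord, so its arcs give the only nonzero entries of $J_{SS}$.

For $i\in S$ take $\beta_i=1$, and choose the signs so that exactly one signed entry on the cycle is negative. In an equilibrium of this block, a nonzero coordinate forces the sign of its predecessor. Going around the cycle gives a contradiction, so $0$ is the only equilibrium of the block.

By compactness there is a $\delta>0$ such that, for $\|x_Q\|\le\delta$, every equilibrium of the signed map $x_S\mapsto J_{SS}x_S+J_{SQ}x_Q$ is interior. It then satisfies $x_S=-J_{SS}^{-1}J_{SQ}x_Q$. Apply the induction hypothesis to the invertible matrix $J'=J_{QQ}-J_{QS}J_{SS}^{-1}J_{SQ}$, and scale its box into the ball of radius $\delta$. At an equilibrium on the whole box, $(Jx)_Q=J'x_Q$. Hence $x_Q=0$, and then $x_S=0$. This proves the claim.

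Now let $J$ be the Jacobian matrix of $f$ at $y$. Its diagonal is zero, so the polynomials $\epsilon_i\sum_jJ_{ij}\beta_j(2x_j-1)$ define a game. By the claim, this game has the robust NE $(\frac12,\ldots,\frac12)$. It is the limit, as $\tau\to0^+$, of the games defined by
$$\tau^{-1}\epsilon_i\,f_i\big((y_j+\tau\beta_j(2x_j-1))_j\big).$$
Fix a small $\tau$, and take rationals $\mu_j$ and $\lambda_j$ close to $y_j-\tau\beta_j$ and $2\tau\beta_j$. By Lemma 3.1, the game defined by $\epsilon_if_i((\mu_j+\lambda_jx_j)_j)$ has a robust NE. This NE is the root $y'_j=(y_j-\mu_j)/\lambda_j$, which is close to $\frac12$. ∎

In the last step we exclude sparse multiples by moving all the conjugates into a small $p$-adic disc. The root count for such a disc follows Lenstra's method [12]; see also [3].

**Proposition 3.9** (No sparse multiples). *Suppose a game of any format with rational payoffs has a robust NE $y$. Then some game of that format with integer payoffs has a robust NE $y'$ such that, for all $i,a$, $\mathbb Q(y'_{i,a})=\mathbb Q(y_{i,a})$ and every nonzero rational polynomial vanishing at $y'_{i,a}$ has more than $[\mathbb Q(y_{i,a}):\mathbb Q]$ terms.*

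*Proof.* Let $u$ be the uniform profile. Let $p$ be an odd prime larger than all the degrees, and let $v$ be the valuation of $\overline{\mathbb Q}_p$ with $v(p)=1$. Put $\lambda=p^N/(p^N+1)$ with $N$ large. By Lemma 3.1, the system $f(u+\lambda^{-1}(x-u))$ has the robust NE $y'=u+\lambda(y-u)$. Scale its payoffs to integers.

Fix $i,a$, and let $d$ be the degree of $y_{i,a}$. For large $N$, all $d$ conjugates $\zeta$ of $(k_i+1)y'_{i,a}$ satisfy $v(\zeta-1)\ge1$. Rescaling the variable preserves the number of terms. So it suffices to show that a nonzero $g=\sum_{l=1}^sc_lt^{n_l}\in\mathbb Q[t]$ with $s\le d$ has fewer than $d$ roots in this disc.

For $H\in\mathbb Z[X]$ put $\theta(H)=\sum_lc_lH(n_l)$, and let $H_j=X(X-1)\cdots(X-j+1)$. Then
$$g(1+pZ)=\sum_{j\ge0}\frac{p^j}{j!}\,\theta(H_j)\,Z^j.$$
The map $\theta$ vanishes on multiples of the monic polynomial $\prod_l(X-n_l)$. So its image is generated by $\theta(H_0),\ldots,\theta(H_{s-1})$. Scale $g$ so that the least valuation of these generators is $0$.

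Some coefficient with $j<s$ then has valuation at most $s-1$. Every coefficient with $j\ge s$ has valuation at least $j-v(j!)\ge\min(j,p-1)\ge s$. By the Newton polygon, $g(1+pZ)$ has at most $s-1<d$ roots with $v(Z)\ge0$. ∎

Applying Propositions 3.7, 3.8 and 3.9 in turn proves Proposition 1.1.

### 3.2 Proof of Proposition 1.2

The upper bound is Proposition 3.2. For existence we follow the plan of [15]: compute the generic Galois group, then specialize near an anchor game. We first need an anchor in every format. Put $K=\sum_ik_i$, and number the $K$ variables and their equations player by player.

**Proposition 3.10** (Anchor game). *Let $u$ be the uniform profile. There is an invertible matrix $S$ such that $f=S(x-u)$ is a system of format $k$ with robust NE $u$.*

*Proof.* Let $s=\lfloor K/2\rfloor$. Since $k_i\le s$, indices that differ by at least $s$ belong to different players. If $K=2s$, form the pairs $\{e,e+s\}$ for $1\le e\le s$. If $K=2s+1$, form these pairs for $2\le e\le s$, together with the triple $\{1,s+1,2s+1\}$.

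Write $z=x-u$. On a pair $\{e,e'\}$ put $f_e=z_{e'}$ and $f_{e'}=-z_e$. On the triple, relabeled by $\mathbb Z/3$, put $f_j=z_{j+1}-(1+\varepsilon)z_{j+2}$ with $\varepsilon>0$. This circulant block has eigenvalue $-\varepsilon$ on $(1,1,1)$, and its other two eigenvalues have modulus at least $\sqrt3$. Hence $S$ is invertible.

At a NE, recalling that $f_{i,0}=0$, we have
$$\langle f,z\rangle=\sum_i\Big(\max_{0\le a\le k_i}f_{i,a}-\frac1{k_i+1}\sum_{a=0}^{k_i}f_{i,a}\Big)\ge\kappa\|f\|$$
for some $\kappa>0$ that depends only on $k$. The inequality holds because the middle expression is continuous and positively homogeneous in $f$, and is positive for $f\ne0$.

The pairs contribute $0$ to $\langle f,z\rangle$. On the triple, let $w$ be the component of $z$ orthogonal to $(1,1,1)$. Then $\|w\|\le\sqrt3$ and $\sqrt3\|w\|\le\|f\|$, so the triple contributes
$$-\varepsilon(z_0z_1+z_1z_2+z_2z_0)\le\tfrac\varepsilon2\|w\|^2\le\tfrac\varepsilon2\|f\|.$$
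For $\varepsilon<2\kappa$ this forces $f=0$, and so $x=u$. ∎

**Proposition 3.11** (Generic roots). *The $D(k)$ roots of the generic system of format $k$ have Galois group $S_{D(k)}$, and each probability $x_{i,a}$ takes distinct values on them.*

*Proof.* By Bertini and Bézout, a general system has $D(k)$ projective roots. They are simple and lie in $(\mathbb C^*)^K$. Esterov's theorem [6, Theorem 1.5] gives full symmetric monodromy for a generic system with $K$ prescribed monomial supports under two conditions:

- the supports cannot all be shifted into one proper sublattice of $\mathbb Z^K$;
- for $0<m<K$, no $m$ of them can be shifted into a sublattice of rank $m$.

Each support of player $i$ contains $0$ and the $K-k_i$ unit vectors of the other players. So the supports of any two players generate $\mathbb Z^K$, and both conditions hold if $k_i<K-k_i$ for all $i$.

If $k_i=K-k_i$ for some $i$, the equations of player $i$ form a square system in the other players' variables, and this smaller system satisfies both conditions. At each of its roots, the remaining equations are general linear equations in player $i$'s variables. So each root extends uniquely, and the group is again $S_{D(k)}$.

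Now choose profiles $p,q$ that differ in every probability. For each player $j$, let $\eta_j$ be an affine function of her variables that equals $0$ at $p$ and $1$ at $q$. For each equation $e$, choose two distinct opponents $j,l$ of its owner, using $n\ge3$, and put
$$f_e=(S(x-p))_e-(S(q-p))_e\,\eta_j\eta_l.$$
This system vanishes at $p$ and $q$, and its Jacobian matrix at $p$ is $S$. The same construction works with $p$ and $q$ exchanged. Hence both roots are simple for a general system that vanishes at both.

These two roots persist in all nearby systems. So no probability is constant on the generic roots. Since the Galois group is 2-transitive, each probability takes distinct values on them. ∎

By Lemma 3.1, all games near the anchor have a robust NE. By Hilbert irreducibility, one of them is a rational system with exactly $D(k)$ roots, with Galois group $S_{D(k)}$, and with each probability taking distinct values on the roots. Its NE is one of these roots, so items 1 and 2 hold. Proposition 3.9 gives item 3 and integer payoffs. This proves Proposition 1.2.
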